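\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}

\title{The Attainable Value of Reward Predictions\\ in Reinforcement Learning: A Square-Root Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reinforcement learning agents often receive advance information about rewards, such as price forecasts, traffic estimates or hints about a goal. In an environment with $N$ step-state-action triples, ignoring this information can cost a factor of order $N$, while exploiting it optimally requires planning over exponentially many histories. We determine how much of the optimal informed value can be collected with polynomially many samples from a forecasting model, allowing arbitrary noise and temporal correlation. The answer is a $1/\sqrt N$ fraction, up to an arbitrarily small change in the exponent and a small additive error. Every environment has a reward-independent base policy from which a constant number of nested rollouts attain this ratio, and improving the exponent takes $\exp(N^{\Omega(1)})$ samples. The same threshold holds for computation. In a deterministic environment with $S$ states, if the predictions suffice to reach a goal, then a polynomial-time agent reaches it with probability $\Omega(1/\sqrt S)$, and improving the exponent is PSPACE-hard. Finally, we prove that optimal planning is PSPACE-complete even with exact lookahead and rewards that are independent across timesteps.
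\end{abstract}

\section{Introduction}

An agent in reinforcement learning (RL) usually plans against expected rewards. In many applications it knows more, since part of the randomness in future rewards is resolved before the rewards are due. \citet{mbp} measured what such knowledge is worth. They showed that an agent who ignores it can lose a factor equal to the \emph{coverability coefficient} of the environment. With $S$ states, $A$ actions and horizon $H$, this factor can be of order $N=SAH$.

Their analysis bounds what an informed agent could gain, and leaves open whether any feasible procedure realizes the gain. They ask about approximate planning with lookahead, and about the more realistic case of inexact predictions. For a concrete picture, think of a delivery vehicle whose destination becomes clear only during the day. Each new message changes the odds of the destinations, and each turn makes some of them unreachable. A good driver must take into account what is known now, what will be learned later, and which options will still be open by then. A generative model of the messages lets the driver sample possible futures, but the full tree of futures is far too large to search.

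In this paper, we compare efficient agents with the optimal agent that receives \emph{the same predictions}. We make no independence, Markov or mixing assumption on the predictions. Our contributions are as follows.
\textbf{(i)} For deterministic navigation to a gradually revealed goal, we give a polynomial-time agent that succeeds with probability $\Omega(S^{-1/2})$ whenever the optimal agent always succeeds. Any better exponent is PSPACE-hard.
\textbf{(ii)} For all dynamics, rewards and predictions, polynomially many samples yield an $N^{-1/2-\delta}$ fraction of the optimal value, up to a small additive error. Reaching $N^{-1/2+\delta}$ takes $\exp(N^{\Omega(1)})$ samples.
\textbf{(iii)} No such improvement is possible in terms of coverability alone. By that measure, ignoring the predictions is essentially optimal among sample-efficient agents.
\textbf{(iv)} In the original model of exact lookahead and independent rewards, optimal planning is PSPACE-complete.

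\textbf{Related Work.}
With one step of lookahead, efficient planning and learning are possible \citep{merlis24}. With more steps of \emph{transition} lookahead, exact planning is NP-hard \citep{pla26a}, and the approximation scheme of \citet{pla26b} is exponential in the lookahead range. \citet{merlis26} and \citet{lu26} obtain tractable algorithms by processing information in batches, and compete with the best policy of that form. The former lists polynomial planning with approximation guarantees as an open problem. These works assume that new information is independent across steps or batches.

Our model is an MDP with exogenous inputs \citep{sinclair} in which the inputs affect only the rewards. Sparse sampling \citep{kmn} solves such problems with a number of samples exponential in $H$. \citet{cristi} study path selection against a prophet, which is a different benchmark. For arbitrary predictions and polynomially many samples, we know of no earlier ratio better than the inverse coverability coefficient.

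Several of our tools come from other fields. The square root has the same origin as Kitaev's bound for coin flipping \citep[see][]{abdr} and the attack of \citet{ho}: if two parties can jointly force an event of probability $p$, then one of them can force it alone with probability $\sqrt p$. We use this symmetry through the conservation of directed information \citep{massey}. Our nested rollouts are the reward-weighted update of \citet{dayan}, which is also the recursive biased-continuation attack of \citet{bht}. Like the latter, we analyze it by telescoping likelihood ratios. The new step is to play the symmetric game between a controller and a copy of itself. This produces a base policy that depends only on the dynamics and competes with every informed policy.

The lower bounds use algebraic interactive proofs \citep{lfkn,shamir,shen} and a query argument of \citet{aw}. Proof systems were earlier used for the hardness of stochastic optimization by \citet{cfls}. The difficulty here is that the dynamics never see the random challenges. We overcome it with a line-intersection gadget, in the spirit of the girth bound for cops and robbers \citep{aigner}.

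\section{Preliminaries}

We consider a tabular episodic MDP with $S$ states, $A$ actions, horizon $H$, transition kernel $P$ and initial distribution $\mu$. The dynamics $(P,\mu)$ are known, and we write $N=SAH$. The rewards $R=\{R_h(s,a)\}$ are random, lie in $[0,1]$, and have expectations $r_h(s,a)$. Logarithms are natural, $\Ent$ denotes entropy, and $I$ denotes mutual information.

\subsection{Predictions, Policies and Values}

Before acting at step $h$, the agent observes a \emph{signal} $Z_h$ from a finite set of arbitrary size. Let $Z=(Z_1,\dots,Z_H)$. The pair $(Z,R)$ may have any joint law. It is drawn before the episode, independently of the transitions and of the agent's randomness. All observations about rewards, past or future, are part of the signals.

A policy maps $(Z_{\le h},s_1,a_1,\dots,s_h)$ to a distribution over actions. Its value is $V^\pi=\E[\sum_hR_h(s_h,a_h)]$, and $V^*=\max_\pi V^\pi$. In the $L$-step lookahead model of \citet{mbp}, the tables $R_h$ are independent and $Z_h=(R_h,\dots,R_{h+L-1})$. In that case we write $V^{L,*}$ for the optimal value.

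\subsection{Forecasters and Coverability}

\begin{definition}
A \emph{forecaster} receives a possible prefix $z_{\le h}$, $h\ge0$, and returns a fresh sample of $(Z,R)$ conditioned on $Z_{\le h}=z_{\le h}$. An \emph{agent} knows the dynamics, observes the signals and its own trajectory, and accesses the law of $(Z,R)$ only by calling the forecaster. We denote its expected total reward by $V$.
\end{definition}

Let $d_h^\pi(s,a)$ be the occupancy measure of a policy, and let $d_h^*(s)$ be the largest probability of being at $s$ at step $h$. The coverability coefficient \citep{xie}, in the form used by \citet{mbp}, is
\[
C=\min_\pi\max_{h,s,a}\frac{d_h^*(s)}{d_h^\pi(s,a)}\le N,
\]
where $\pi$ ignores the signals and the maximum is over reachable triples. Their bound $V^*\le\sum_{h,s,a}d_h^*(s)r_h(s,a)$ does not use independence. Hence the minimizing policy obtains $V\ge V^*/C$ without any calls. This is the baseline that we aim to beat.

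\section{Competitiveness in Goal-Reaching Tasks}

We start with a special case that shows where the square root comes from. In a \emph{goal task}, the transitions and the initial state are deterministic, and there is a random state $Y$, correlated with the signals. The only reward is $R_H(s,a)=\ind{s=Y}$.

\begin{theorem}[Goal tasks; see Appendices~\ref{app:goal} and~\ref{app:lower} for the proof]\label{thm:goal}\hfill

\underline{Attainable value:} There is an agent with running time $\mathrm{poly}(S,A,H)$, counting each call as one operation, with the following guarantee. In every goal task whose possible goals are all reachable, if $V^*\ge1-\eta$ then
\[
V\ge \tfrac1{120}\,S^{-1/2-\eta}.
\]

\underline{Worst-case environments:} For every fixed $\delta\in(0,1/2)$, it is PSPACE-hard to distinguish goal tasks with $V^*=1$ from goal tasks with $V^*\le N^{-1/2+\delta}$. This holds even if the signals are independent and uniform and $Y$ is computed from them by a given circuit.
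\end{theorem}

\begin{proof}[Proof sketch]
\textbf{Part I.} Fix a random route to each possible goal. At every step, the agent samples a goal from the forecaster, accepts it with the probability that its route visits the current state, and follows that route for one step. It succeeds with probability $\Omega(e^{-\Lambda})$, where $\Lambda$ is the total information that the route to the true goal carries about each upcoming signal.

To find good routes, take two runs of the optimal policy that are conditionally independent given the goal. They share at most $\log S$ nats. This budget covers both what the first run reveals in advance about the second and what the second reveals in advance about the first. The two amounts are equal, so each is at most $\frac12\log S$. We do not need to know the optimal policy, because $\Lambda$ is convex in the routes and can be minimized directly.

\textbf{Part II.} The agent acts as the prover in an interactive proof, and the signals are the challenges. The agent must report each challenge to the environment, which keeps a fingerprint of the reports. The fingerprint takes $q^2$ values, and a false one can be repaired with probability only $O(1/q)$ per step. The goal is the true fingerprint. Repeating the proof many times makes the remaining memory negligible in the exponent.
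\end{proof}

The value of a polynomial-time agent can be estimated by simulation. Therefore, unless $\mathrm{PSPACE}=\mathrm{BPP}$, no such agent guarantees $V\ge S^{-1/2+\delta}$ whenever $V^*=1$.

\section{Competitiveness with Arbitrary Predictions}

In general, a sampled future does not identify a single goal. Many rewards may be realized, and the largest may be too unpredictable to pursue. The transitions may also be stochastic. The same threshold nevertheless holds.

\begin{theorem}[Square-root law; see Appendices~\ref{app:general} and~\ref{app:lower} for the proof]\label{thm:main}\hfill

\underline{Attainable value:} For all dynamics, every integer $K\ge1$ and every $\epsilon\in(0,1)$, there is an agent that makes at most $(2H^2/\epsilon)^K$ calls and, for every law of $(Z,R)$, obtains
\[
V\ge\frac{V^*}{2N^{1/2+1/K}}-2\epsilon .
\]

\underline{Worst-case environments:} For every $\delta\in(0,1/2)$ there are $c>0$ and deterministic dynamics with arbitrarily large $N$ such that the following holds. For every agent making at most $2^{N^c}$ calls, some law of $(Z,R)$ has $V^*=1$ and $V\le N^{-1/2+\delta}$.

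\underline{Worst-case coverability:} With stochastic dynamics, the same statement holds with the bound $V\le\min\{N^{-1/2+\delta},C^{-1+\delta}\}$.
\end{theorem}

\begin{proof}[Proof sketch]
Stopping the episode at a random step leaves a problem with at most $N$ outcomes. For each outcome, we define a game between two paths that end there, in which a path loses when it commits before the other. The two losses always add up to the logarithm of the number of outcomes. A symmetric fixed point then gives random routes that lose at most about $\frac12\log N$ against \emph{every} path. Their mixture defines a base policy $\pi_0$ that ignores the signals.

Given $\pi_k$, the policy $\pi_{k+1}$ simulates a continuation of $\pi_k$, accepts it with probability equal to its payoff, and plays the first action of the first accepted continuation. Whenever $\pi_k$ falls short of a $1/(2\sqrt N)$ fraction of the optimum, a log-likelihood potential grows by the logarithm of the shortfall. The potential grows by at most $\log N$ in total, which gives the factor $N^{1/K}$.

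The lower bounds use the environment of Theorem~\ref{thm:goal}, with a random polynomial hidden in the forecaster.
\end{proof}

Sample-efficient agents can thus guarantee essentially $\max\{1/C,1/\sqrt N\}$, and neither exponent can be improved. The number of calls does not depend on $S$, on $A$, or on the number of possible signals.

\begin{remark}\label{rem:time}
The first part of Theorem~\ref{thm:main} bounds samples. For fixed $K$, the agent also runs in polynomial time given a sampler for $\pi_0$. However, $\pi_0$ is history-dependent and comes from a fixed-point argument, and we do not know how to compute or represent it efficiently in general. Theorem~\ref{thm:goal} has no such caveat.
\end{remark}

\textbf{Exact lookahead with independent rewards.} The hard instances above refine the prediction of a single reward table over many steps. This cannot happen in the model of \citet{mbp}, so we do not claim a square-root lower bound there. Still, a variant of the construction confirms their suspicion that exact planning is intractable.

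\begin{theorem}[Exact lookahead; see Appendix~\ref{app:exact} for the proof]\label{thm:exact}
Suppose that the tables $R_h$ are independent, their distributions are listed explicitly, and $L$ is part of the input. Deciding whether $V^{L,*}$ is at least a given number is PSPACE-complete. It is PSPACE-hard even to distinguish $V^{L,*}=1$ from $V^{L,*}\le1-\frac1{2H}$.
\end{theorem}

In particular, there is no fully polynomial approximation scheme unless $\mathrm P=\mathrm{PSPACE}$.

\section{Examples}

\textbf{Trees.} Let the goal be a uniform leaf of a complete tree, and let $Z_h$ reveal the $h$-th edge on the way to it. An agent that ignores the signals succeeds with probability $O(1/S)$. Each goal has a unique route, which never anticipates a signal, so the posterior-sampling agent always succeeds. Trees make lookahead valuable, but they do not make it difficult to use.

\textbf{Lines in a plane.} Let the goal be a uniform point on a uniform non-vertical line in $\F_q^2$. The agent first chooses a non-vertical line and then a point on it, so $S=\Theta(q^2)$. If the true line and point are each revealed in time, it always succeeds. With no information, it succeeds with probability $1/q^2$. If it is one step late, it chooses a line blindly, learns the true line, and heads for their intersection, succeeding with probability $\Theta(1/q)$. Our lower bounds use this geometry to limit an agent that has once left the correct path.

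\textbf{Correlated rewards with exact lookahead.} The square-root lower bounds do not need noisy observations. Add an unreachable state, encode the signal of step $h$ as its reward at step $h+L-1$, and insert $L-1$ idle steps before the final reward. An agent with exact $L$-step lookahead now has the same information as before at every decision. Thus, once independence across timesteps is dropped, the square-root law is tight for every fixed $L\ge1$.

\textbf{Few rewarding locations.} Suppose that only $M$ known triples $(h,s,a)$ can carry a reward. In the proof of Theorem~\ref{thm:main}, all other outcomes can be merged into one, so $N$ may be replaced by $M+1$. Neither the ratio nor the number of calls then depends on the size of the state space.

\section{Conclusions and Future Work}

Ignoring reward predictions can cost a factor of order $N$. We showed that polynomially many forecasts reduce this factor to essentially $\sqrt N$ and no further. The guarantee rests on a reward-independent base policy. Like a coverability distribution, it spreads its mass over all outcomes, and it also balances the times at which it commits to them.

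The main remaining question is whether the general guarantee can be attained in polynomial time (Remark~\ref{rem:time}). We also do not know whether the factor $N^{1/K}$ can be removed with polynomially many calls. Finally, it would be useful to identify natural classes of forecasts for which better ratios are attainable.

\appendix

\section{Proofs for Goal-Reaching Tasks}\label{app:goal}

We prove the first part of Theorem~\ref{thm:goal}. The signal $Z_H$ arrives after $s_H$ is determined, so we may assume that $Z_H=Y$.

Let $D$ be the polytope of families $d=(d^y)_y$, indexed by the states reachable at step $H$, in which $d^y$ is the occupancy measure of a random path ending at $s_H=y$. It is described by flow constraints. For $0\le j\le H$, write
\[
p_j(y)=\Pr\{Y=y\mid Z_{\le j}\},\qquad m_{j,h}(s)=\sum_yp_j(y)\,d_h^y(s).
\]
Let $Q$ be the law obtained by drawing $Z$ and then a path with occupancy $d^Y$, independently of $Z$ given $Y$. Then $Q(s_h=s\mid Z_{\le j})=m_{j,h}(s)$. Define
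\begin{equation}\label{eq:lambda}
\Lambda(d)=\sum_{h=1}^HI_Q(Z_h;s_h\mid Z_{<h})=\sum_{h=1}^H\E\big[\Ent(m_{h-1,h})-\Ent(m_{h,h})\big].
\end{equation}
Mutual information is convex in the channel and $m_{h,h}$ is linear in $d$, so $\Lambda$ is convex. By data processing, $0\le\Lambda(d)\le\sum_hI(Z_h;Y\mid Z_{<h})\le\log S$.

\begin{lemma}\label{lem:round}
Given $d\in D$, a polynomial-time agent reaches the goal with probability at least $e^{-\Lambda(d)}/(4e)$.
\end{lemma}
\begin{proof}
Consider the policy
\[
\pi_d(a\mid s,Z_{\le h})=\frac{\sum_yp_h(y)\,d_h^y(s,a)}{m_{h,h}(s)}=Q(a_h=a\mid s_h=s,Z_{\le h}),
\]
defined arbitrarily when the denominator vanishes. Let $\mathbb P$ be the law of its episode. Let $\bar Q$ be the law of the process that also acts by $\pi_d$, but draws each $Z_h$ from $Q(\cdot\mid Z_{<h},s_h)$. By induction on $h$, the tuple $(Z_{\le h},s_h,a_h)$ has the same law under $\bar Q$ and $Q$. Hence $s_H=Y$ almost surely under $\bar Q$, and the chain rule gives $\mathrm{KL}(\bar Q\,\|\,\mathbb P)=\Lambda(d)$.

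Set $\theta=1/(HS(2+\log S))$. Let $E$ be the event that $s_H=Y$ and $m_{h,h}(s_h)\ge\theta$ for all $h$. Under $\bar Q$, the state $s_h$ has conditional law $m_{h,h}$, so $\bar Q(E)\ge1-HS\theta$. Data processing gives $\bar Q(E)\log(1/\mathbb P(E))\le\Lambda(d)+\log2$. Therefore
\[
\log\frac1{\mathbb P(E)}\le(\Lambda(d)+\log2)\Big(1+\frac1{1+\log S}\Big)\le\Lambda(d)+\log2+1 .
\]

To act at a step $h<H$, the agent draws $y\sim p_h$ from the forecaster and accepts it with probability $d_h^y(s_h)$. Upon acceptance, it plays $a$ with probability $d_h^y(s_h,a)/d_h^y(s_h)$, which is an exact sample from $\pi_d$. After $\lceil\log(2H)/\theta\rceil$ rejections, it acts arbitrarily. Along an episode in $E$, each step fails to accept with probability at most $1/(2H)$. Every such episode thus keeps at least half of its probability under $\mathbb P$.
\end{proof}

\begin{lemma}\label{lem:two}
If $V^*\ge1-\eta$, then $\min_{d\in D}\Lambda(d)\le(\frac12+\eta)\log S+\log2$.
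\end{lemma}
\begin{proof}
Fix a deterministic optimal policy. Let $W_0=\bot$ if it reaches the goal, and $W_0=Y$ otherwise, so that $\Ent(W_0)\le\log2+\eta\log S$. Let $W_h=Z_h$ for $h\ge1$. Associate a path with $W$ by following the optimal policy if $W_0=\bot$, and a fixed path to $W_0$ otherwise. This path always ends at $Y$, and its state at step $h$ is a function of $W_{<h}$. Let $d^y$ be its occupancy measure given $Y=y$, chosen arbitrarily for impossible goals.

Let $W'$ be a copy of $W$ that is conditionally independent of it given $Y$, and let $s'_h$ be the states on its path. Then $(Z,s'_h)$ has the law of $(Z,s_h)$ under $Q$, so
\begin{equation}\label{eq:split}
\Lambda(d)\le\sum_{h=1}^HI(Z_h;W_0,W'_{<h}\mid Z_{<h})=I(Z;W_0)+\sum_{h=1}^HI(W_h;W'_{<h}\mid W_{<h}).
\end{equation}
By the chain rule,
\begin{align*}
I(W_{\le h};W'_{\le h})-I(W_{<h};W'_{<h})
={}&I(W_h;W'_{<h}\mid W_{<h})+I(W'_h;W_{<h}\mid W'_{<h})\\
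&+I(W_h;W'_h\mid W_{<h},W'_{<h}).
\end{align*}
The first two terms on the right are equal, because $(W,W')$ is exchangeable, and the third is nonnegative. Summing over $h$ bounds the last sum in \eqref{eq:split} by $\frac12I(W;W')\le\frac12\log S$. Finally, $I(Z;W_0)\le\Ent(W_0)$.
\end{proof}

\begin{lemma}\label{lem:opt}
In polynomial time, one can find $d\in D$ that satisfies $\Lambda(d)\le\min_D\Lambda+1$ with probability at least $1/2$.
\end{lemma}
\begin{proof}
Keep only the coordinates $d_h^y(s,a)$ for which $(h,s,a)$ lies on some path to $y$; the others vanish on $D$. For each $y$, average one path through each such triple. This gives $d^\circ\in D$ with all coordinates at least $1/N$. Let $\xi=1/(2+2\log S)$ and $D_\xi=(1-\xi)D+\xi d^\circ$. By convexity and $0\le\Lambda\le\log S$, we have $\min_{D_\xi}\Lambda\le\min_D\Lambda+\frac12$.

On $D_\xi$, differentiating \eqref{eq:lambda} gives
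\[
\frac{\partial\Lambda}{\partial d_h^y(s,a)}=\E\big[p_h(y)\log m_{h,h}(s)-p_{h-1}(y)\log m_{h-1,h}(s)\big].
\]
Each term is the value at a posterior $p$ of the function $p\mapsto p(y)\log\sum_{y'}p(y')d_h^{y'}(s)$. The inner sum lies in $[p(y)\xi/N,1]$, so the absolute value of this function is at most $p(y)\log\frac N{\xi p(y)}$. It is therefore bounded by $1+\log(N/\xi)$. Moreover, for any small $\zeta>0$, it is $O(\zeta\log\frac N{\xi\zeta})$ where $p(y)\le2\zeta$, and it is $\mathrm{poly}(N/\zeta)$-Lipschitz where $p(y)\ge\zeta$.

Consequently, the gradient can be estimated to any inverse-polynomial accuracy and failure probability with polynomially many calls: sample signal sequences, and replace the posteriors at their prefixes by empirical ones. Both the gradients and the diameter of $D_\xi$ are polynomially bounded. Projected gradient descent with these estimates thus finds a $\frac12$-optimal point of $D_\xi$ in polynomial time.
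\end{proof}

Together, the three lemmas give $V\ge S^{-1/2-\eta}/(16e^2)\ge S^{-1/2-\eta}/120$. \qed

\section{Proofs for Arbitrary Predictions}\label{app:general}

We prove the first part of Theorem~\ref{thm:main}.

\subsection{Reduction to a Single Outcome}

Modify the environment so that, after the action at step $h$, the episode stops with probability $1/(H-h+1)$. The stopping step is then uniform on $[H]$. If it equals $h$, we call $y=(h,s_h,a_h)$ the \emph{outcome} and write $R_y=R_h(s_h,a_h)$.

Write a path as $\tau=(\tau_1,\dots,\tau_{2H+1})$. The odd entries are \emph{chance moves}: the initial state, the subsequent states, or the stop symbol. The even entries are actions, and $Z_h$ is revealed just before $\tau_{2h}$. After a stop, all entries equal a dummy symbol. Let $P(\tau)$ be the product of the probabilities of the chance moves, and let $\T$ be the finite set of paths with $P(\tau)>0$. Denote by $y(\tau)$ the outcome of $\tau$, by $\T_y$ the paths with outcome $y$, and by $M\le N$ the number of attainable outcomes.

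For a policy $\pi$, let $\pi(\tau\mid z)$ be the product of its action probabilities. If $p$ is the law of $Z$, the pair $(z,\tau)$ has probability $p(z)P(\tau)\pi(\tau\mid z)$. Put $\lambda=\epsilon/H$ and define the payoff
\[
u(y,z)=\lambda+(1-\lambda)\E[R_y\mid Z=z]\in[\lambda,1].
\]
Policies in the two environments correspond to each other by acting as if no stop has occurred. The expected payoff of $\pi$ is
\begin{equation}\label{eq:UV}
U^\pi=\lambda+(1-\lambda)V^\pi/H .
\end{equation}
Let $\pi^*$ be an optimal policy, and let $U^*$ be its expected payoff.

\subsection{A Universal Base Policy}

In the next lemma, one may think of $\sigma$ as the agent's path and of $\tau$ as the path of a simulated optimal policy. The weights $\gamma_i$ choose the moves that are under the agent's control, namely the simulated chance moves and the real actions.

\begin{lemma}\label{lem:base}
There are distributions $\beta_y$ with support $\T_y$ and weights $\gamma_i(\tau_{\le i},\sigma_{\le i})\ge0$, depending only on the dynamics, with the following properties.
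\begin{enumerate}
\item[(a)] With the other arguments fixed, $\sum_{\tau_i}\gamma_i\le1$ for odd $i$, and $\sum_{\sigma_i}\gamma_i\le1$ for even $i$.
\item[(b)] The product $\Gamma(\tau,\sigma)=\prod_i\gamma_i$ is positive when $y(\tau)=y(\sigma)$. For every $y$ and every $\tau\in\T_y$,
\[
\ell(\tau):=\E_{\sigma\sim\beta_y}[F(\tau,\sigma)]\le\log(2\sqrt M),
\qquad\text{where}\quad
F(\tau,\sigma):=\log\frac{P(\tau)\,\beta_y(\sigma)}{P(\sigma)\,\Gamma(\tau,\sigma)}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
\textbf{Step I: Defining the weights.} Take any distributions $\beta_y$ with support $\T_y$, and consider the symmetric law
\[
G(\tau,\sigma)=\frac1M\sum_y\beta_y(\tau)\beta_y(\sigma).
\]
Let $G_{i,j}$ be the probability under $G$ of the pair of prefixes $(\tau_{\le i},\sigma_{\le j})$, so that $G_{0,0}=1$. With the convention $0/0=0$, set
\[
\gamma_i=\sqrt{\frac{G_{i,i}}{G_{i-1,i}}\cdot\frac{G_{i,i-1}}{G_{i-1,i-1}}}\quad(i\text{ odd}),\qquad
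\gamma_i=\sqrt{\frac{G_{i,i}}{G_{i,i-1}}\cdot\frac{G_{i-1,i}}{G_{i-1,i-1}}}\quad(i\text{ even}).
\]
For odd $i$, this is the geometric mean of two conditional laws of $\tau_i$. For even $i$, it is the geometric mean of two conditional laws of $\sigma_i$. The Cauchy--Schwarz inequality gives (a). If $\tau,\sigma\in\T_y$, then all the $G_{i,j}$ are positive, and so is $\Gamma$.

\textbf{Step II: Symmetry.} Exchanging $\tau$ and $\sigma$ exchanges $G_{i,i-1}$ and $G_{i-1,i}$. For $\tau,\sigma\in\T_y$, it follows that $\gamma_i(\tau,\sigma)\gamma_i(\sigma,\tau)=G_{i,i}/G_{i-1,i-1}$. Multiplying over $i$ gives
\[
\Gamma(\tau,\sigma)\Gamma(\sigma,\tau)=\frac{\beta_y(\tau)\beta_y(\sigma)}M,
\qquad\text{that is,}\qquad F(\tau,\sigma)+F(\sigma,\tau)=\log M .
\]
Hence, for every choice of $\beta$ and every $y$,
\begin{equation}\label{eq:half}
\E_{\tau\sim\beta_y}[\ell(\tau)]=\tfrac12\log M .
\end{equation}
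Since $\Gamma\le1$ and $P(\sigma)\le1$, we also have $\ell(\tau)\ge\log P(\tau)-\Ent(\beta_y)\ge-b$, where $b=\log(|\T|/\min_{\tau\in\T}P(\tau))$ does not depend on $\beta$.

\textbf{Step III: A fixed point.} Fix $\xi\in(0,1)$. For $\alpha\in\prod_y\Delta(\T_y)$, let $\beta_y=(1-\xi)\alpha_y+\xi\,\mathrm{Unif}(\T_y)$. Each $\ell(\tau)$ is then continuous in $\alpha$. The correspondence
\[
\alpha\mapsto\prod_y\Delta\Big(\operatorname*{arg\,max}_{\tau\in\T_y}\ell(\tau)\Big)
\]
has nonempty convex values and a closed graph, so it has a fixed point by Kakutani's theorem. At this point, \eqref{eq:half} yields, for every $y$,
\[
\tfrac12\log M\ge(1-\xi)\max_{\tau\in\T_y}\ell(\tau)-\xi b .
\]
Taking $\xi$ small enough proves (b).
\end{proof}

Let $\rho=\frac1M\sum_y\beta_y$. Factor it into its one-step conditional probabilities, and write $\rho(\sigma)=\pi_0(\sigma)\rho_{\rm ch}(\sigma)$, where $\pi_0$ collects the even factors and $\rho_{\rm ch}$ collects the odd ones. The even factors define the \emph{base policy} $\pi_0$. It ignores the signals and gives positive probability to every available action.

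\subsection{Nested Rollouts}

For a history $w$ of signals and moves, let $v_k(w)\in[\lambda,1]$ be the expected payoff of continuing from $w$ with $\pi_k$, and let $U_k=v_k(\emptyset)$. At a history where an action is due, define
\begin{equation}\label{eq:update}
\pi_{k+1}(a\mid w)=\pi_k(a\mid w)\,\frac{v_k(w,a)}{v_k(w)} .
\end{equation}

\begin{lemma}\label{lem:em}
For every law of $(Z,R)$ and every $K\ge1$, we have $U_{K-1}\ge U^*/(2M^{1/2+1/K})$.
\end{lemma}
\begin{proof}
By Jensen's inequality, $\sum_a\pi_{k+1}(a\mid w)v_k(w,a)\ge v_k(w)$. Backward induction gives $v_{k+1}\ge v_k$, so $U_k$ is nondecreasing in $k$.

Along an episode $(z,\sigma)$, consider the ratio between the values of $v_k$ after and before each signal or move. Let $\Phi_k(z,\sigma)$ be the product of these ratios over the signals and chance moves. The product over all signals and moves telescopes, so \eqref{eq:update} gives
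\begin{equation}\label{eq:tele}
\frac{u(y(\sigma),z)}{U_k}=\frac{\pi_{k+1}(\sigma\mid z)}{\pi_k(\sigma\mid z)}\,\Phi_k(z,\sigma).
\end{equation}
Define two measures on triples $(z,\tau,\sigma)$:
\begin{align*}
Q(z,\tau,\sigma)&=\frac{p(z)P(\tau)\pi^*(\tau\mid z)\,u(y(\tau),z)}{U^*}\;\beta_{y(\tau)}(\sigma),\\
\nu_k(z,\tau,\sigma)&=p(z)P(\sigma)\Phi_k(z,\sigma)\;\pi^*(\tau\mid z)\;\Gamma(\tau,\sigma).
\end{align*}
The first is a probability measure. We claim that the second has total mass at most one. Order the variables as
\[
\sigma_1,\tau_1,\;z_1,\;\tau_2,\sigma_2,\;\;\sigma_3,\tau_3,\;z_2,\;\tau_4,\sigma_4,\;\dots
\]
Then $\nu_k$ has one factor per variable. Each factor depends only on that variable and earlier ones, and sums to at most one over that variable:
\begin{itemize}
\item For $z_h$, and for $\sigma_i$ with $i$ odd, it is the true conditional probability times the ratio of the values $v_k$. It sums to one by the definition of $v_k$.
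\item For $\tau_i$ with $i$ even, it is an action probability of $\pi^*$.
\item For $\tau_i$ with $i$ odd, and for $\sigma_i$ with $i$ even, it is $\gamma_i$, and Lemma~\ref{lem:base}(a) applies.
\end{itemize}
Summing in reverse order proves the claim.

On the support of $Q$, the two paths have the same outcome and $\nu_k>0$. Jensen's inequality and \eqref{eq:tele} give
\[
0\le\E_Q\Big[\log\frac Q{\nu_k}\Big]=\E_Q[F(\tau,\sigma)]+\log\frac{U_k}{U^*}+\E_Q\Big[\log\frac{\pi_{k+1}(\sigma\mid z)}{\pi_k(\sigma\mid z)}\Big].
\]
Given $(z,\tau)$, the path $\sigma$ has law $\beta_{y(\tau)}$. Thus $\E_Q[F]=\E_Q[\ell(\tau)]\le\log(2\sqrt M)$ by Lemma~\ref{lem:base}(b). Summing over $k=0,\dots,K-1$ and using $U_k\le U_{K-1}$, we get
\begin{equation}\label{eq:sum}
K\log\frac{U^*}{2\sqrt M\,U_{K-1}}\le\E_Q\Big[\log\frac{\pi_K(\sigma\mid z)}{\pi_0(\sigma)}\Big].
\end{equation}
For $\sigma\in\T_y$, we have $\pi_0(\sigma)\rho_{\rm ch}(\sigma)=\beta_y(\sigma)/M$. Also, for fixed $z$, the product $\pi_K(\sigma\mid z)\rho_{\rm ch}(\sigma)$ is a probability distribution on paths. Therefore
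\[
\E_{\sigma\sim\beta_y}\Big[\frac{\pi_K(\sigma\mid z)}{\pi_0(\sigma)}\Big]=M\sum_{\sigma\in\T_y}\pi_K(\sigma\mid z)\rho_{\rm ch}(\sigma)\le M .
\]
By Jensen's inequality, the right side of \eqref{eq:sum} is at most $\log M$, which proves the lemma.
\end{proof}

\textbf{Implementation.} To draw an action from $\pi_{k+1}$ at a history $w$, repeat the following trial. Call the forecaster on the current signals. Simulate the stopped environment from $w$ under $\pi_k$, revealing the sampled signals to $\pi_k$ one at a time. If the outcome is $y$, accept with probability $\lambda+(1-\lambda)R_y$, using the sampled rewards. Return the first action of the first accepted trial. A trial begins with $a$ and is accepted with probability $\pi_k(a\mid w)v_k(w,a)$, so the output has exactly the law \eqref{eq:update}.

Let $n_k$ be the largest expected number of calls needed to draw one action from $\pi_k$, so that $n_0=0$. Each trial is accepted with probability at least $\lambda$. By Wald's identity, $n_{k+1}\le(1+Hn_k)H/\epsilon$, and by induction $1+Hn_k\le(2H^2/\epsilon)^k$.

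The agent plays $\pi_{K-1}$, and acts arbitrarily once it has used its budget of $(2H^2/\epsilon)^K$ calls. By Markov's inequality, the budget is insufficient with probability at most $\epsilon/(2H^2)$, which costs at most $\epsilon$ in value. Finally, let $\kappa=1/(2N^{1/2+1/K})$. By \eqref{eq:UV} and Lemma~\ref{lem:em},
\[
\lambda+V^{\pi_{K-1}}/H\;\ge\; U_{K-1}\;\ge\;\kappa U^*\;\ge\;\kappa V^*/H .
\]
Hence $V\ge\kappa V^*-2\epsilon$. \qed

\section{Worst-Case Environments}\label{app:lower}

\subsection{Polynomial Towers}

Let $\F$ be a field of prime size $q>5$. A \emph{tower} of depth $T$ consists of functions $\Psi_t:\F^t\to\F$ for $0\le t\le T$, together with maps $\phi_t:\F^3\to\F$ and indices $0\le j(t)<t$ for $t\ge1$. We require that $\Psi_t(x_{<t},\cdot)$ is always a polynomial of degree at most $5$ and that, with $x_0=0$,
\begin{equation}\label{eq:tower}
\Psi_{t-1}(x_{<t})=\phi_t\big(\Psi_t(x_{<t},0),\,\Psi_t(x_{<t},1),\,x_{j(t)}\big).
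\end{equation}
We use two standard examples.

\textbf{Sums} \citep{lfkn}. For a polynomial $f$ in $T$ variables with individual degrees at most $2$, take $\Psi_t(x_{\le t})=\sum_{b\in\{0,1\}^{T-t}}f(x_{\le t},b)$, $\phi_t(u,v,r)=u+v$ and $j(t)=0$.

\textbf{Quantified formulas} \citep{shamir,shen}. Consider a formula $\mathsf Q_1v_1\cdots\mathsf Q_nv_n\,\psi$, with $\psi$ in conjunctive normal form. Deciding its truth remains PSPACE-hard if each variable occurs at most five times: replace the occurrences by innermost existential copies, linked by a chain of equivalences. Let $f=\prod_{\text{clauses}}\big(1-\prod_{\text{literals }l}(1-l)\big)$, where $\neg v$ stands for $1-v$. Form the expression
\[
\mathsf Q_1\mathsf L_1\;\mathsf Q_2\mathsf L_1\mathsf L_2\;\cdots\;\mathsf Q_n\mathsf L_1\cdots\mathsf L_n\,f .
\]
If $g_0,g_1$ denote the restrictions of $g$ to $v_i=0,1$, the operators are
\[
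\forall_ig=g_0g_1,\qquad\exists_ig=1-(1-g_0)(1-g_1),\qquad\mathsf L_ig=(1-v_i)g_0+v_ig_1 .
\]
There are $T=n(n+3)/2$ operators. In round $t$, remove the $t$-th operator and assign, or reassign, $x_t$ to its variable. Let $\Psi_t$ be the remaining expression at the current assignment. The three formulas give \eqref{eq:tower}, where for $\mathsf L_i$ the index $j(t)$ is the previous round that assigned $v_i$. The degree in $x_t$ is at most $5$ in the last $n$ rounds and at most $2$ before them. Finally, $\Psi_0$ is the truth value of the formula, and $\Psi_T$ is $f$ evaluated at the last $n$ challenges.

\subsection{The Environment}

Fix $\delta\in(0,1/2)$ and let $m=\lceil20/\delta\rceil$. Choose a prime $q$ with $(5T+5)^m\le q\le2(5T+5)^m$. Besides an absorbing \emph{dead} state, each state consists of three parts:
\begin{itemize}
\item a \emph{record} with room for $m$ pairs in $\F^2$;
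\item \emph{registers} $(w_0,w_1,c)\in\F^3$;
\item a \emph{buffer} holding a polynomial of degree at most $5$ and one field element.
\end{itemize}
Unused entries are zero. The episode has $m$ blocks, followed by one step at which the reward is paid. Each block starts with registers $(0,0,1)$ and uses fresh independent uniform signals $x_1,\dots,x_{T+1}\in\F$. Its round $t\in[T]$ takes two steps.
\begin{enumerate}
\item The agent writes a pair $(g,\hat r)$ to the buffer. If $c\ne\phi_t(g(0),g(1),\hat r)$, it moves to the dead state.
\item The signal $x_t$ is revealed, and the agent chooses a report $\hat x\in\F$. The registers are updated by
\[
(w_0,w_1,c)\leftarrow\big(\hat x,\;w_0+w_1\hat x+\hat r\hat x^2,\;g(\hat x)\big),
\]
and the buffer is cleared.
\end{enumerate}
In the last step of the block, $x_{T+1}$ is revealed and the agent chooses $\hat x$. The pair $(\hat x,\,w_0+w_1\hat x+c\hat x^2)$ is appended to the record, and the registers are reset. These dynamics are deterministic, and they do not depend on the signals or on the functions $\Psi_t$.

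Define the \emph{true registers} after round $t\ge0$ as follows. The pair $(w_0^*,w_1^*)$ results from using $\hat r=x_{j(t')}$ and $\hat x=x_{t'}$ in every round $t'\le t$, and $c^*=\Psi_t(x_{\le t})$. The \emph{true pair} of the block is $(x_{T+1},\,w_0^*+w_1^*x_{T+1}+c^*x_{T+1}^2)$, with the true registers after round $T$. The goal is the state whose record consists of the $m$ true pairs, with reset registers and an empty buffer. Computing it takes one evaluation of $\Psi_T$ per block.

We have $S=q^{2m+10}+1$, $A=q^7$ and $H=m(2T+1)+1\le q/2$, so $N\le q^{2m+18}$. Since $\frac{m-1}{2m+18}=\frac12-\frac5{m+9}\ge\frac12-\delta$, it follows that
\begin{equation}\label{eq:size}
q^{1-m}\le N^{-1/2+\delta}.
\end{equation}

\begin{lemma}\label{lem:sound}
If $\Psi_0=1$, then $V^*=1$. Otherwise, $V^*\le q^{1-m}$.
\end{lemma}
\begin{proof}
If $\Psi_0=1$, play $g=\Psi_t(x_{<t},\cdot)$ and $\hat r=x_{j(t)}$, and report every signal correctly. By \eqref{eq:tower}, all checks pass and the registers are always true.

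If $\Psi_0\ne1$, each block starts with registers that differ from the true ones. Suppose that they differ before round $t$ and that the check passes. For them to agree afterwards, the first register forces $\hat x=x_t$. The pair $(g,\hat r)$ is chosen before $x_t$ is revealed, and there are two cases.

\emph{Case 1:} $(w_0,w_1,\hat r)\ne(w_0^*,w_1^*,x_{j(t)})$. The second registers agree only if $x_t$ is a root of a nonzero polynomial of degree at most $2$. This has probability at most $2/q$.

\emph{Case 2:} $(w_0,w_1,\hat r)=(w_0^*,w_1^*,x_{j(t)})$. Then $c\ne c^*$, so the check and \eqref{eq:tower} imply that $g\ne\Psi_t(x_{<t},\cdot)$. The third registers agree with probability at most $5/q$.

If the registers still differ after round $T$, the appended pair is true with probability at most $2/q$, as in Case 1. Thus, conditionally on the past, each block produces its true pair with probability at most $(5T+5)/q$. All blocks do so with probability at most $(5T+5)^m/q^m\le q^{1-m}$.
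\end{proof}

\subsection{Proofs of the Lower Bounds}

\textbf{Computational hardness (Theorem~\ref{thm:goal}).} Use the tower of a quantified formula. For fixed $\delta$, the transition table and a circuit for the goal can be built in polynomial time. Lemma~\ref{lem:sound} and \eqref{eq:size} complete the reduction. \qed

\medskip
\textbf{Worst-case environments (Theorem~\ref{thm:main}).} Use the tower of sums, for which the dynamics do not depend on $f$. We need the following observation of \citet{aw}. For every $X\subseteq\F^T$ with $|X|<2^T$, some polynomial with individual degrees at most $2$ vanishes on $X$ and sums to $1$ over $\{0,1\}^T$. Indeed, counting dimensions gives a nonzero multilinear polynomial that vanishes on $X$. It is nonzero at some $b\in\{0,1\}^T$, and we may multiply it by the multilinear indicator of $b$ and rescale.

Consider an agent that makes at most $B=2^T/m-2$ calls, and fix all randomness other than $f$. Each call can be answered with $m$ evaluations of $f$, and the real reward needs $m$ more. The whole interaction, including its reward, is therefore a decision tree that queries fewer than $2^T$ values of $f$. The polynomials reaching a given leaf form a coset of the space of those that vanish at the queried points. By the observation, $\Psi_0$ is uniformly distributed on this coset.

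Consequently, the leaf has the same law whether $f$ is uniform subject to $\Psi_0=1$ or uniform subject to $\Psi_0=0$. In the second case, the expected reward is at most $q^{1-m}$ by Lemma~\ref{lem:sound}. Hence some $f$ with $\Psi_0=1$ has $V^*=1$ and $V\le q^{1-m}\le N^{-1/2+\delta}$. Finally, $N\le(10T+10)^{m(2m+18)}$. For large $T$, we thus have $B\ge2^{N^c}$ with exponent $c=1/(2m(2m+18))$. \qed

\medskip
\textbf{Worst-case coverability (Theorem~\ref{thm:main}).} Keep the tower of sums, and change the last step of each block. The transition kernel now draws a uniform $x\in\F$ and appends $(x,\,w_0+w_1x+cx^2)$. A live state is rewarded at step $H$ if each pair $(x,v)$ in its record satisfies $v=w_0^*+w_1^*x+c^*x^2$, with the final true registers of that block. Lemma~\ref{lem:sound} and the decision-tree argument are unchanged, so again $V^*=1$ and $V\le q^{1-m}$. It remains to bound $C$.

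A live state with $j$ completed blocks has $d_h^*(s)\le q^{-j}$, since its record contains $j$ uniform draws. Call it \emph{random play} to choose $g(X)=cX$, which passes the check, and to choose $\hat r$ and $\hat x$ uniformly. After round $T$ of random play, $w_0$ is uniform, and given $(w_0,c)$ with $w_0\ne0$, so is $w_1$. Considering $x=0$ and $x\ne0$ separately, each pair is appended with conditional probability at least $1/(2q^2)$.

Now choose uniformly a step $h$, an action $a$, and either the dead state or a content of the registers and buffer. There are at most $q^{18}$ choices. If the dead state is chosen, fail the first check. Otherwise, use random play in the blocks completed before step $h$, and then steer to the chosen content if it is reachable. This is possible because, within a block, the content evolves deterministically and independently of the record. In both cases, play $a$ at step $h$.

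This policy ignores the signals. It visits each reachable live triple with $j$ completed blocks with probability at least $q^{-18}(2q^2)^{-j}$, and each reachable dead triple with probability at least $q^{-18}$. Therefore $C\le q^{18}(2q)^m\le q^{m+19}$, and
\[
q^{1-m}\le C^{-(m-1)/(m+19)}\le C^{-1+\delta}.
\]
Together with \eqref{eq:size}, this proves the claim. \qed

\subsection{Exact Lookahead with Independent Rewards}\label{app:exact}

We prove Theorem~\ref{thm:exact}. The Bellman recursion over states and lookahead windows has depth $H$, and its values have polynomial bit length. Evaluating it depth-first shows membership in PSPACE.

For hardness, take the tower of a quantified formula over a field of prime size $q\in[10T,20T]$. Run the $T$ rounds above once, without the record and without $w_0,w_1$. A failed check now only sets a rejection flag. Next, for each literal occurrence in turn, the agent reports the challenge last assigned to its variable. Using two more field registers, the environment evaluates $f$ from these reports. It \emph{accepts} if no check failed and the result equals $c$. This procedure has polynomially many states and a polynomial number $J$ of steps. Each step contains exactly one report of a designated $x_j$, where $\hat r$ counts as a report of $x_{j(t)}$.

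We add audits. If the report at step $i$ claims that $x_j=v$, the environment moves to an absorbing state $(j,v)$ with probability $1/(J+2-i)$. Each of the $J$ audits then has probability $1/(J+1)$, and so does finishing without an audit. An unaudited run receives reward $1$ at step $J+1$ if it accepts.

Set $L=J+2$ and $H=2T+L-1$. For $0\le j\le T$, the state $(j,v)$ pays $\ind{v=x_j}$ at step $2j+L-1$. All other rewards are zero. The tables are independent across steps, and each has at most $q$ possible values. For $j\ge1$, the challenge $x_j$ first becomes visible at step $2j$, as the protocol requires. It stays visible through step $J$, and every audit state is entered in time to be paid.

Fix any policy and consider its run when no audit occurs. The audits are independent of this run, so the value of the policy is
\[
\frac{\E\big[\#\{\text{correct reports}\}+\ind{\text{accept}}\big]}{J+1}.
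\]
If the formula is true, honest play has value $1$. Otherwise, the quantity in brackets exceeds $J$ only if all reports are correct and the run accepts. By Case 2 of Lemma~\ref{lem:sound}, this has probability at most $5T/q\le1/2$. Thus
\[
V^{L,*}\le1-\frac1{2(J+1)}\le1-\frac1{2H},
\]
which completes the proof. \qed

\end{document}
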